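# Nonparametric Estimation of Langevin Dynamics at a Nearly Parametric Rate in Every Dimension: Three Snapshots Suffice and Two Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Wang [19] showed that the JKO scheme, run with a potential estimated from discrete observations of a Langevin diffusion, recovers the law of the diffusion at rate $n^{-1/2}$ in a parametric model. We prove that on the torus the parametric assumption can be dropped at almost no cost in the rate. Let the potential and the diffusion matrix be unknown and merely Lipschitz. From $n$ paths, each observed at times $0,\eta,2\eta$, a minimum distance estimator recovers the finite-dimensional distributions at rate $n^{-1/2+\varepsilon}$, for every $\varepsilon>0$ and in every dimension $d$. This includes times shorter than $\eta$. One long trajectory gives the same rate for the stationary process and for the eigenvalues of its generator. With two snapshots per path, no estimator beats $n^{-8/(d-1)}/\log n$. The proof rests on a local property of elliptic operators: near any point, every eigenfunction agrees to a prescribed order with a combination of a fixed number of low eigenfunctions. As an application, a nonparametric statistical JKO scheme with step $\delta$ has error $O_P(n^{-1/2+\varepsilon}+\delta^{1-\varepsilon})$.

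*MSC:* Primary 62M05, 62G20; secondary 35R30, 60J60.

*Keywords:* Langevin diffusion, JKO scheme, low-frequency data, curse of dimensionality, unique continuation.

## 1. Introduction

The scheme of Jordan, Kinderlehrer and Otto [12] computes the distributions of a Langevin diffusion by a sequence of variational steps. Wu and Wang [19] asked how accurate the output is when the potential must be learned from observations at a fixed spacing $\eta$. They considered both one long trajectory and independent batches. For a potential known up to finitely many parameters, they obtained root-$n$ limit laws for the output tested against smooth functions. This paper asks how much of that accuracy survives when nothing is known about the form of the potential.

Existing nonparametric theory suggests that little survives in high dimension. Gobet, Hoffmann and Reiß [10] treated scalar diffusions. For $s$-smooth models in dimension $d$, Löffler and Picard [14] estimate the transition density at rate $n^{-s/(2s+d)}$ up to logarithms, and Nickl [16] estimates the transition operator at rate $n^{-(s+1)/(2s+2+d)}$. Times $t<\eta$ lead to a backward heat problem. There Nickl proves logarithmic stability, and, under an eigenfunction condition, Hölder stability with an exponent that tends to one as $s\to\infty$; see also [1].

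These results concern strong norms, but real-valued functionals also suffer from the dimension. Chaubet and Divol [6] show that the minimax rate for an eigenvalue of the Langevin generator, from independent equilibrium samples, is $n^{-4s/(4s+d)}+n^{-1/2}$. This is the classical barrier $s\ge d/4$ for nonlinear functionals [5].

We show that three consecutive observations remove both the smoothness barrier and the loss from extrapolating backward in time. Suppose two reversible diffusions with Lipschitz coefficients have laws at times $(0,\eta,2\eta)$ that are $\omega$-close in a weak norm. We prove that their laws at any other fixed times are $C\omega^{1-\varepsilon}$-close. The empirical measure converges at rate $n^{-1/2}$ in this norm, so a nearly parametric rate follows in every dimension. To our knowledge no such rate was known under a smoothness assumption independent of the dimension. We also prove that the dimension reappears in the exponent when only one or two snapshots are available.

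Several ingredients have precedents. Three consecutive observations identify finite hidden Markov models [2, 11], and such models are used for projected molecular dynamics [17]. Our treatment of the lowest modes is in that spirit. We also use Runge approximation by duality [13], local expansions of the kind introduced by Bers [4], and partition-of-unity gluing [15]. The new step is to reconstruct the modes that the data cannot resolve from local linear relations among a fixed number of modes that they can.

Section 2 reviews the model, and Section 3 defines the estimators. Section 4 gives the stability theorem and the rates. Section 5 gives the lower bounds, and Section 6 treats the JKO scheme. All proofs are in the appendices.

## 2. Review of reversible diffusions and weak norms

Let $\mathbb T^d$ be the product of $d$ unit circles, with angular coordinates and normalized Lebesgue measure. Consider

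$$dX(t)=(\operatorname{div}A-A\nabla\Psi)(X(t))\,dt+\sqrt{2A(X(t))}\,dB_t,\qquad X(0)\sim\rho_0. \tag{2.1}$$

The invariant density is $\pi\propto e^{-\Psi}$, and the generator is $L=\pi^{-1}\operatorname{div}(\pi A\nabla\,\cdot)$. The Langevin equation of [19] corresponds to $A=\beta^{-1}I$, with the potential multiplied by $\beta$. Write $\rho(t)$ for the density of $X(t)$.

Fix $b\ge3$ and $\eta>0$. Let $\Theta$ be the set of all $\theta=(\Psi,A,\rho_0)$ satisfying the following conditions.

**(A1)** $\Psi$ is $b$-Lipschitz.

**(A2)** $A$ is symmetric and $b$-Lipschitz, and $b^{-1}I\le A\le bI$.

**(A3)** $\rho_0$ is a probability density with $b^{-1}\le w\le b$, where $w=\rho_0/\pi$.

Write $\langle u,v\rangle=\int uv\,\pi$, and let $\|\cdot\|$ be the norm of $L^2(dx)$. The densities $\pi$ and $\rho_0$ are bounded above and below uniformly over $\Theta$, so the associated $L^2$ norms are equivalent.

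The operator $-L$ has a real eigenbasis $\phi_0=1,\phi_1,\dots$, orthonormal in $L^2(\pi)$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. By the min-max principle, $\lambda_j\asymp j^{2/d}$ uniformly over $\Theta$. Let $H_\Lambda$ be the span of the $\phi_j$ with $\lambda_j\le\Lambda$, and let $E_\Lambda$ be the spectral projection onto it. Put $P_t=e^{tL}$ and $P=P_\eta$.

For $\mathbf t=(0=t_0<\dots<t_k)$, let $\mu_{\theta,\mathbf t}$ be the law of $(X(t_0),\dots,X(t_k))$. With the $f_i$ acting by multiplication,

$$\mu_{\theta,\mathbf t}(f_0\otimes\dots\otimes f_k)=\langle wf_0,\;P_{t_1-t_0}f_1\cdots P_{t_k-t_{k-1}}f_k\,1\rangle. \tag{2.2}$$

We write $\mu_\theta$ for the law of $(X(0),X(\eta),X(2\eta))$.

On a torus of any dimension, let $e_\xi(x)=e^{i\xi\cdot x}$ for integer vectors $\xi$. For a complex measure $\nu$ and a function $\chi$ with Fourier coefficients $\hat\chi$, define

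$$\|\nu\|_*=\sup_\xi\frac{|\nu(e_\xi)|}{1+|\xi|},\qquad |\chi|_*=\sum_\xi(1+|\xi|)\,|\hat\chi(\xi)|.$$

We identify densities with measures. Then $\|\nu\|_*\le\|\nu\|_{L^1}$ and $|\nu(\chi)|\le\|\chi\nu\|_*\le|\chi|_*\|\nu\|_*$, and $|\cdot|_*$ is submultiplicative. On $\mathbb T^d$, let $\Pi_K$ be the projection onto frequencies $|\xi|\le K$, where $K\ge1$. Then

$$|\chi|_*\le C\|\chi\|_{C^{d+2}},\qquad |\Pi_K\chi|_*\le CK^{d/2+1}\|\chi\|,\qquad \|\Pi_K\nu\|\le CK^{d/2+1}\|\nu\|_*. \tag{2.3}$$

## 3. The estimation scheme

Let $\mathcal F$ be a finite family of measurable complex functions on $\mathbb T^d$, bounded by one and containing the constant $1$. It lists any nonsmooth observables of interest, such as indicators of sets. The choice $\mathcal F=\{1\}$ is allowed. For a measure $\nu$ in the variables $(x_0,x_1,x_2)\in(\mathbb T^d)^3$, put

$$\|\nu\|_{\mathcal F}=\max_{f\in\mathcal F}\max\{\|f(x_0)\nu\|_*,\ \|f(x_1)\nu\|_*\}.$$

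### 3.1. The batch case

We observe $n$ independent copies of $(X(0),X(\eta),X(2\eta))$, with empirical measure $\hat\mu_n$. Let $\Theta_0\subset\Theta$ be any model containing the true parameter. The set $\{\mu_\theta:\theta\in\Theta_0\}$ is totally bounded for $\|\cdot\|_{\mathcal F}$, because the weights $(1+|\xi|)^{-1}$ tend to zero. Choose a finite $\Theta_n\subset\Theta_0$ indexing an $n^{-1/2}$-net of this set, and define

$$\hat\theta_n\in\arg\min_{\theta\in\Theta_n}\|\mu_\theta-\hat\mu_n\|_{\mathcal F}. \tag{3.1}$$

### 3.2. The single-trajectory case

We observe $X(i\eta)$, $0\le i\le n+1$, from an arbitrary starting distribution. Now $\hat\mu_n$ is the empirical measure of the $n$ consecutive triples. The target is the stationary parameter $\theta=(\Psi,A,\pi)$, and $\Theta_0$ is any set of stationary parameters containing it. The estimator is again (3.1).

## 4. Asymptotic theory with three snapshots

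Fix $k\ge1$ and $\tau>0$, where $\tau$ may be much smaller than $\eta$. Primes denote objects belonging to a second parameter $\theta'$. Define the loss

$$
\begin{aligned}
\ell(\theta,\theta')={}&\sup_{\mathbf t}\max_{f_0,\dots,f_k\in\mathcal F}\big|(\mu_{\theta,\mathbf t}-\mu_{\theta',\mathbf t})(f_0\otimes\dots\otimes f_k)\big|\\
&+\sup_{\mathbf t}\|\mu_{\theta,\mathbf t}-\mu_{\theta',\mathbf t}\|_*+\max_{j\le k}|\lambda_j-\lambda_j'|.
\end{aligned}
$$

The suprema run over all $\mathbf t$ with $t_i-t_{i-1}\ge\tau$. There is no upper limit on the times.

**Theorem 4.1.** *For every $d\ge1$ and $\varepsilon\in(0,1)$ there is $C=C(d,b,\eta,\tau,k,\varepsilon)$ such that, for all $\theta,\theta'\in\Theta$ and all $\mathcal F$,*

$$\ell(\theta,\theta')\le C\,\|\mu_\theta-\mu_{\theta'}\|_{\mathcal F}^{\,1-\varepsilon}.$$

**Remark 4.1.** Spectral inversion alone does not give this bound. At noise level $\omega$, a mode with $e^{-\eta\lambda}\approx\omega$ is lost in the noise, yet at time $t<\eta$ its weight is $\omega^{t/\eta}$. Moreover, the data control rough eigenfunctions only weakly, whereas (2.2) involves their products. The next proposition is what makes the high modes accessible. Its point is that $J$ does not depend on $\lambda$.

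**Proposition 4.1.** *For each integer $m\ge2$ there are $J$ and $C$, depending only on $d,b,m$, with the following property. Let $\theta\in\Theta$ and $x\in\mathbb T^d$, and let $-L\phi=\lambda\phi$ with $\langle\phi,\phi\rangle=1$. Then there is $v\in H_J$ with $\|v\|\le Ce^{\sqrt\lambda}$ and*

$$\|L^i(\phi-v)\|_{L^2(B(x,r))}\le Ce^{\sqrt\lambda}\,r^{m-2i},\qquad 0\le i\le m+2,\quad 0<r\le1.$$

The statistical consequence of Theorem 4.1 is our main result.

**Theorem 4.2.** *Consider either case of Section 3. For every $d\ge1$ and $\varepsilon\in(0,1/2)$ there is $C=C(d,b,\eta,\tau,k,\varepsilon)$ such that, for all $\theta\in\Theta_0$, $n\ge1$ and $\alpha\in(0,1/2]$, with probability at least $1-\alpha$,*

$$\ell(\hat\theta_n,\theta)\le C\left(\frac{\log(|\mathcal F|/\alpha)}{n}\right)^{1/2-\varepsilon}.$$

**Remark 4.2.** The exponent $1/2$ cannot be improved, as the regular submodel $\Psi=0$, $A=(1+s)I$, $\rho_0=1$ shows. The theorem also gives rate $n^{-1/2+\varepsilon}$ for $\mu_{\theta,\mathbf t}$ in Kolmogorov distance. To see this, let $\mathcal F$ consist of the indicators of rectangles with corners on a grid of mesh of order $1/n$, and use $\rho(t)\le b\pi$. In the single-trajectory case, taking $f_0=1_G$ for a fixed set $G$ of positive volume gives the relaxation from the equilibrium law conditioned on $G$.

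**Remark 4.3.** The proof shows that

$$\big\{\theta'\in\Theta_0:\ \|\mu_{\theta'}-\hat\mu_n\|_{\mathcal F}\le C_0\sqrt{\log(|\mathcal F|/\alpha)/n}\,\big\}$$

has coverage at least $1-\alpha$, with $C_0=C_0(d,b,\eta)$. By Theorem 4.1 its $\ell$-diameter is $O(n^{-1/2+\varepsilon})$. This gives finite-sample confidence bands that hold simultaneously in time.

## 5. Lower bounds for other sampling designs

Say that $\Gamma(\theta)$ *cannot be estimated within* $a_n$ over a model if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\hat\Gamma}\ \sup_\theta\ \mathbb P_\theta\big(|\hat\Gamma-\Gamma(\theta)|\ge ca_n\big)\ge\tfrac14.$$

In this section and Appendix B, subscripts on $x$ and $X$ denote coordinates.

**Theorem 5.1.** *Fix $t>0$.*

*(i) Let $A=I$ and $\rho_0=\pi$. From $n$ independent draws of $X(0)$, the quantity $\mathbb E[\cos X_1(0)\cos X_1(t)]$ cannot be estimated within $n^{-4/(d+4)}$.*

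*(ii) Let $d\ge2$, $t\ne\eta$, $\Psi=0$ and $\rho_0=1+\frac12\cos x_1$. From $n$ independent pairs $(X(0),X(\eta))$, the quantity $\mathbb E\cos X_1(t)$ cannot be estimated within $n^{-8/(d-1)}/\log n$.*

*(iii) Let $d\ge3$ and $\rho_0=1+\frac12\cos x_1$. From one trajectory $X(i\eta)$, $0\le i\le n+1$, the quantity $\mathbb E\sin X_1(t)$ cannot be estimated within $n^{-6/(d-2)}/\log n$.*

*In each part the unspecified components of $\theta$ range over all values allowed in $\Theta$.*

**Remark 5.1.** All three exponents tend to zero as $d$ grows. By part (ii), three is the smallest number of snapshots for which Theorem 4.2 can hold over $\Theta$. Fine structure in the coefficients acts like measurement error, which one lag cannot separate from diffusivity; compare [9]. Part (iii) shows that the restriction to the stationary process in Section 3.2 is necessary. For a prescribed initial density, many short batches can be far more informative than one long trajectory.

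## 6. Application to the statistical JKO scheme

Consider the batch case with $\Theta_0\subset\{\theta:A=I\}$. Let $\hat\pi$ and $\hat\rho_0$ be the invariant and initial densities of $\hat\theta_n$. With $d_W$ the quadratic Wasserstein distance, define

$$\hat\rho^{(j)}=\arg\min_\rho\Big\{\tfrac12d_W^2(\rho,\hat\rho^{(j-1)})+\delta\,\mathcal D_{KL}(\rho\,\|\,\hat\pi)\Big\},\qquad\hat\rho^{(0)}=\hat\rho_0,$$

and put $\hat\rho^n_\delta(t)=\hat\rho^{(\lceil t/\delta\rceil)}$.

**Theorem 6.1.** *Let $f\in\mathcal F$ be real and of class $C^2$, and let $0<\tau<T$ and $\varepsilon\in(0,1/2)$. With probability at least $1-\alpha$, for all $\delta\in(0,1]$,*

$$\sup_{\tau\le t\le T}\left|\int f\,[\hat\rho^n_\delta(t)-\rho(t)]\,dx\right|\le C\left(\frac{\log(|\mathcal F|/\alpha)}n\right)^{1/2-\varepsilon}+C\|f\|_{C^2}\,\delta^{1-\varepsilon},$$

*where $C=C(d,b,\eta,\tau,T,\varepsilon)$.*

**Remark 6.1.** Up to $\varepsilon$, these are the statistical and computational orders found in [19] for smooth parametric potentials. Here the force $\nabla\Psi$ is only bounded and measurable.

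## 7. Conclusion

Three snapshots determine the dynamics of a reversible Lipschitz diffusion at a nearly parametric rate in every dimension, and two do not.

Our constants depend on $d$ and $\varepsilon$ and are not explicit, because one step uses compactness. We make no claim about the cost of computing (3.1). We do not know whether the factor $n^\varepsilon$ can be removed, or whether a limit law holds. The extension to $\mathbb R^d$ is also open, as are parts (ii) and (iii) of Theorem 5.1 when $A=I$ is known.

## Appendix A. Proofs in Section 4

### A.1. Proof of Proposition 4.1

Put $D=d+1$. A *solution* is an $H^1$ weak solution of $(L+\partial_y^2)U=0$ on an open subset of $\mathbb T^d\times\mathbb R$. Equivalently, $\operatorname{div}(a\nabla U)=0$ with $a=\pi\operatorname{diag}(A,1)$. A *global solution of order $J$* is a function

$$V=\cosh(y\sqrt{-L})\,v+(-L)^{-1/2}\sinh(y\sqrt{-L})\,\tilde v,\qquad v,\tilde v\in H_J.$$

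The second operator acts on constants as multiplication by $y$. The *size* of $V$ is $\|v\|+\|\tilde v\|$.

We use unique continuation in the following form [7]. If $a$ is symmetric, uniformly elliptic and Lipschitz, a weak solution of $\operatorname{div}(a\nabla U)=0$ on a connected open set vanishes identically as soon as it vanishes on a nonempty open subset.

**Lemma A.1.** *Let $\Omega$ be an open ellipsoid whose closure is embedded in $\mathbb T^d\times(-1,1)$. Every solution $U\in H^1(\Omega)$ is an $L^2(\Omega)$ limit of global solutions.*

*Proof.* Let $F\in L^2(\Omega)$, extended by zero, be orthogonal in $L^2(\pi\,dx\,dy)$ to all global solutions. Put $F_j(y)=\langle F(\cdot,y),\phi_j\rangle$ and

$$W_j(y)=\int_{-\infty}^y\lambda_j^{-1/2}\sinh\big(\sqrt{\lambda_j}\,(y-s)\big)F_j(s)\,ds.$$

Then $W_j''-\lambda_jW_j=F_j$, and orthogonality gives $W_j=0$ for $|y|\ge1$. Multiplying by $W_j$ and using Poincaré's inequality, we get

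$$\int\big(|W_j'|^2+(1+\lambda_j)W_j^2\big)\le C\int F_j^2.$$

So $W=\sum_jW_j\phi_j$ lies in $H^1$ and satisfies $(L+\partial_y^2)W=F$. It is a solution on the connected complement of $\bar\Omega$ and vanishes for $|y|>1$. Hence it vanishes outside $\bar\Omega$, and $W\in H_0^1(\Omega)$. Testing against an $H^1$ extension of $U$ gives $\int FU\pi=-\int_\Omega a\nabla W\cdot\nabla U=0$. ∎

Let $\mathcal B_r$ be the ball of radius $r$ about $0$ in $\mathbb R^D$. Put $\gamma=m-\frac32+\frac D2$, and for vector fields define

$$[F]=\sup_{0<r\le1}r^{-\gamma}\|F\|_{L^2(\mathcal B_r)}.$$

Constants written $C_m$ depend only on $m$ and $d$.

**Lemma A.2.** *There is a linear map $\mathcal T$ from $\{F:[F]<\infty\}$ to $H^1(\mathcal B_1)/\mathbb R$ with $\Delta\mathcal TF=\operatorname{div}F$ and $[\nabla\mathcal TF]\le C_m[F]$.*

*Proof.* For $i\ge0$ let $r_i=2^{-i}$, and let $F_i$ be the restriction of $F$ to $\mathcal B_{r_i}\setminus\mathcal B_{r_i/2}$. Solve $\Delta w_i=\operatorname{div}F_i$ in $H^1_0(\mathcal B_1)$. Then $\|\nabla w_i\|_{L^2}\le r_i^\gamma[F]$, and $w_i$ is harmonic in $\mathcal B_{r_i/2}$. Let $p_i$ be its Taylor polynomial of degree $m-1$ at $0$, which is harmonic.

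Homogeneous harmonic polynomials of different degrees have orthogonal gradients on every $\mathcal B_r$. In degree $l$, the norm of the gradient scales as $r^{l-1+D/2}$. Apply this to $w_i-p_i$ when $2r\le r_i$. When $2r>r_i$, apply it to $p_i$ and bound $\nabla w_i$ by its full norm. In both cases,

$$\|\nabla(w_i-p_i)\|_{L^2(\mathcal B_r)}\le2(2r)^\gamma[F]\,\min\{(2r/r_i)^{1/2},(2r/r_i)^{-1/2}\}.$$

The minima have a bounded sum over $i$, so we may take $\mathcal TF=\sum_i(w_i-p_i)$. ∎

We now prove the proposition. Use the coordinates

$$\Phi(z)=\big(x+r_0A(x)^{1/2}(z_1,\dots,z_d),\ r_0z_D\big),\qquad z\in\mathcal B_2,$$

where $r_0$ is small. The equation becomes $\operatorname{div}(\tilde a\nabla U)=0$, with $|\tilde a-I|\le\kappa:=C(d,b)r_0$. We fix $r_0=r_0(d,b,m)$ so that each quantity $C_m\kappa$ below is at most $1/2$.

Give $H^1(\mathcal B_1)/\mathbb R$ the norm $\|\nabla\cdot\|_{L^2(\mathcal B_1)}$. Let $\mathcal H$ be its subspace of harmonic functions and $Q$ the orthogonal projection onto $\mathcal H$. Thus $QU$ is the harmonic function with the same trace as $U$. Split $\mathcal H=\mathcal H_{<m}\oplus\mathcal H_{\ge m}$ by degree, and fix an orthonormal basis of the finite-dimensional space $\mathcal H_{<m}$.

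**Step 1: low degrees.** We claim that there is $J=J(d,b,m)$ such that each basis element $p$ admits a global solution $V_p$, of order $J$ and size at most $J$, with

$$\|\nabla(V_p\circ\Phi-p)\|_{L^2(\mathcal B_1)}<C_m\kappa. \tag{A.1}$$

The solution $U_p\in p+H^1_0(\mathcal B_2)$ satisfies $\|\nabla(U_p-p)\|_{L^2(\mathcal B_2)}\le2\kappa\|\nabla p\|_{L^2(\mathcal B_2)}$. By Lemma A.1 and Caccioppoli's inequality, global solutions approximate $U_p$ in $H^1(\mathcal B_1)$. This gives (A.1) with $J$ depending on $(\pi,A,x)$.

Suppose no uniform $J$ exists, and choose $(\pi_l,A_l,x_l)$ for which $J=l$ fails. Along a subsequence these converge uniformly to a triple satisfying (A1) and (A2). Each eigenvalue converges, by the min-max principle. Along a further subsequence, each eigenfunction converges weakly in $H^1$ and strongly in $L^2$. The limits are orthonormal eigenfunctions that exhaust the limiting spectrum with multiplicity, so they form an eigenbasis. The energies converge, so the convergence is strong in $H^1$.

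Expand the functions $V_p$ of the limiting triple in this basis, and use the same finitely many coefficients for the $l$-th triple. The strict inequality (A.1) then holds for large $l$, with bounded order and size. This contradiction proves the claim.

Define $R$ on $\mathcal H_{<m}$ by $Rp=V_p\circ\Phi$ and linearity.

**Step 2: high degrees.** For $h\in\mathcal H_{\ge m}$ we have $[\nabla h]\le\|\nabla h\|_{L^2(\mathcal B_1)}$. By Lemma A.2, a Neumann series solves

$$W=h+\mathcal T\big((I-\tilde a)\nabla W\big).$$

The function $Rh:=W$ satisfies $\operatorname{div}(\tilde a\nabla W)=0$ and $[\nabla(W-h)]\le C_m\kappa\|\nabla h\|_{L^2(\mathcal B_1)}$.

**Step 3: decomposition.** We now have $\|QR-I\|\le C_m\kappa\le1/2$ on $\mathcal H$. Let $U=(\cosh(y\sqrt\lambda)\phi)\circ\Phi$. This is a solution with $\|U\|_{H^1(\mathcal B_1)}\le Ce^{\sqrt\lambda}$. Put $h=(QR)^{-1}QU$. Then $U-Rh$ is a solution with constant trace, so it is constant. Thus, modulo constants,

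$$U=V\circ\Phi+W,$$

where $V$ is a global solution of order $J$, and both the size of $V$ and $[\nabla W]$ are at most $Ce^{\sqrt\lambda}$.

By Poincaré's inequality on dyadic balls, the averages of $W$ over $\mathcal B_r$ converge as $r\to0$. Normalize $W$ so that the limit is zero. The same argument gives

$$\|W\|_{L^2(\mathcal B_r)}\le Ce^{\sqrt\lambda}r^{\gamma+1}\le Ce^{\sqrt\lambda}r^{m+1/2}. \tag{A.2}$$

The constant $U-V\circ\Phi-W$ is $O(e^{\sqrt\lambda})$, and we absorb it into $V$. Now take even parts in $y$. We obtain $v\in H_J$ with $\|v\|\le Ce^{\sqrt\lambda}$ such that $\bar W=\cosh(y\sqrt{-L})(\phi-v)$ satisfies (A.2) on small balls about $(x,0)$ in the original coordinates.

Each $\partial_y^l\bar W$ is a solution. Repeated use of Caccioppoli's inequality bounds its $L^2$ norm on the ball of radius $2r$ by $Ce^{\sqrt\lambda}r^{m+1/2-l}$, for $l\le2m+5$. We have $\partial_y^{2i}\bar W(\cdot,0)=(-L)^i(\phi-v)$. The one-dimensional inequality

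$$|u(0)|^2\le C\int_{-r}^r\big(r^{-1}u^2+r|u'|^2\big)\,dy$$

therefore gives the assertion for $r\le c(d,b,m)$. For larger $r$ it follows from $\|L^i(\phi-v)\|\le Ce^{\sqrt\lambda}$. ∎

### A.2. Proof of Theorem 4.1

Let $\omega>0$ be any upper bound for $\|\mu_\theta-\mu_{\theta'}\|_{\mathcal F}$. Fix a large integer $m$, take $J$ from Proposition 4.1, and put

$$r=\omega^{1/m},\qquad\Lambda=\frac{\log(1/\omega)}{\min(\tau,\eta)}.$$

The loss is bounded, so we may assume that $\omega$ is small. In particular $\Lambda>J+1$ and $6r\le1$.

Write $p\lesssim q$ if $p\le Cr^{-M}q$, where $C$ may depend on $d,b,\eta,\tau,k,m$, but **$M$ depends only on $d$**. Since $\Lambda=O(\log(1/r))$, fixed powers of $\Lambda$ and of $e^{\sqrt\Lambda}$ are $\lesssim1$. We will bound the first and third terms of the loss by $Cr^{-M}\omega=C\omega^{1-M/m}$. It then suffices to have chosen $m>M/\varepsilon$. Throughout, $f$ denotes an arbitrary member of $\mathcal F$.

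**Step 0: from weak to strong norms.** Let $q\in\{\pi,\rho_0,\pi',\rho_0'\}$, and let $u\in H^1$ be real. From

$$\int qu^2=\int u\,\Pi_K(qu)+\int qu\,(u-\Pi_Ku)$$

we obtain

$$\|u\|\le C\|\Pi_K(qu)\|+CK^{-1}\|\nabla u\|. \tag{A.3}$$

On $H_\Lambda$ and on $H'_\Lambda$ we have $\|\nabla u\|\le C\sqrt\Lambda\|u\|$. So, if $K_0$ is a large multiple of $\sqrt\Lambda$,

$$\|u\|\le C\|\Pi_{K_0}(qu)\|\lesssim\|qu\|_*,\qquad u\in H_\Lambda\cup H_\Lambda'. \tag{A.4}$$

Since $\|(1-E'_\Lambda)P'v\|\le C\omega\|v\|$, it follows that

$$\|P'v\|\lesssim\|qP'v\|_*+\omega\|v\|,\qquad v\in L^2. \tag{A.5}$$

**Step 1: the low modes.** We construct a linear map $S:H_J\to H'_{J+1}$ with $S1=1$ and $\|S\|\le C$ such that

$$\|(L'S-SL)v\|\lesssim\omega\|v\|, \tag{A.6}$$

$$\|f\,(\pi'\,Su\,Sv-\pi uv)\|_*\lesssim\omega\|u\|\|v\|, \tag{A.7}$$

$$\|f\,(\rho_0'\,Sv-\rho_0v)\|_*\lesssim\omega\|v\|. \tag{A.8}$$

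By (A.4), the map $u\mapsto\Pi_{K_0}(qu)$ is bounded below on $H_\Lambda$. Its adjoint is $h\mapsto E_\Lambda(qh/\pi)$, defined on real trigonometric polynomials of degree at most $K_0$. The adjoint is therefore onto $H_\Lambda$ and has a bounded right inverse. Taking $q=\pi$ and $q=\rho_0$, we find such polynomials $h_j,g_j$ for each $\lambda_j\le J$, with $\|h_j\|+\|g_j\|\le C$ and

$$E_\Lambda h_j=E_\Lambda(wg_j)=e^{\eta\lambda_j}\phi_j.$$

We take $h_0=1$. Both $Ph_j$ and $P(wg_j)$ are within $C\omega$ of $\phi_j$ in $L^2$. Also $|h_j|_*+|g_j|_*\lesssim1$, by (2.3). Put

$$u_j=P'h_j,\qquad u_j^*=P'(w'g_j).$$

Write $\nu\approx\nu'$ for $\|\nu-\nu'\|_*\lesssim\omega$. By (2.2) and reversibility, $\mu_\theta(g\otimes\chi\otimes h)=\langle P(wg),\chi Ph\rangle$. Testing $\mu_\theta-\mu_{\theta'}$ against the functions on the right gives

$$
\begin{aligned}
\text{(a)}\quad& f\pi'u_i^*u_j\approx f\pi\phi_i\phi_j, && g_i\otimes fe_\xi\otimes h_j;\\
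\text{(b)}\quad& f\rho_0'u_j\approx f\rho_0\phi_j, && fe_\xi\otimes h_j\otimes1;\\
\text{(c)}\quad& \rho_0'P'u_j\approx e^{-\eta\lambda_j}\rho_0\phi_j, && e_\xi\otimes1\otimes h_j;\\
\text{(d)}\quad& \pi'P'u_0^*\approx\pi, && g_0\otimes1\otimes e_\xi.
\end{aligned}
$$

By (b), (c) and (A.5), $\|(P'-e^{-\eta\lambda_j})u_j\|\lesssim\omega$. Define $S\phi_j=E'_{J+1}u_j$. Since $|e^{-\eta\lambda}-e^{-\eta\lambda_j}|\ge c\min(1,|\lambda-\lambda_j|)$ for $\lambda\ge0$, the spectral theorem gives

$$\|S\phi_j-u_j\|+\|(L'+\lambda_j)S\phi_j\|\lesssim\omega.$$

This proves (A.6) and, with (b), also (A.8).

In view of (a), to prove (A.7) it remains to show that $\|u_j^*-u_j\|\lesssim\omega$. Since $u_0=1$, (a) gives $\pi'u_i^*\approx\pi\phi_i$. For $i=0$, combine this with (d) and (A.5) to get $\|(P'-1)u_0^*\|\lesssim\omega$. We also have $|\int\pi'u_0^*-1|\lesssim\omega$, so the spectral gap yields $\|u_0^*-1\|\lesssim\omega$. Now (a) with $i=0$ gives $\pi'u_j\approx\pi\phi_j\approx\pi'u_j^*$. A final use of (A.5) proves the claim.

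**Step 2: $S$ preserves local vanishing.** Call $v\in H_J$ *flat at $x$* if

$$\|v\|\lesssim1\qquad\text{and}\qquad\max_{0\le i\le m+1}r^{2i}\|L^iv\|_{L^2(B(x,4r))}\lesssim\omega.$$

We claim that in this case

$$\|Sv\|_{H^1(B(x,r))}\lesssim\omega. \tag{A.9}$$

Put $z_i=r^{2i}SL^iv$. Then $\|z_i\|\le C\|v\|\lesssim1$. By (A.6), and by (A.7) with one factor equal to $1$,

$$\|r^2L'z_i-z_{i+1}\|\lesssim\omega,\qquad\pi'z_i\approx\pi r^{2i}L^iv. \tag{A.10}$$

Let $B^l=B(x,4r-2rl/m)$ for $0\le l\le m$. For $l<m$, take a cutoff $0\le\zeta\le1$ supported in $B^l$ and equal to one on $B^{l+1}$. We may assume that its derivatives of order $s\le d+2$ are $O(r^{-s})$. The identity

$$\int\pi'A'\nabla(\zeta u)\cdot\nabla(\zeta u)=\int\pi'u^2A'\nabla\zeta\cdot\nabla\zeta-\int\pi'\zeta^2uL'u$$

gives

$$\|\nabla(\zeta z_i)\|\le Cr^{-1}\big(\|z_i\|_{L^2(B^l)}+\|r^2L'z_i\|_{L^2(B^l)}\big). \tag{A.11}$$

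Apply (A.3) to $\zeta z_i$, with $q=\pi'$ and $K=r^{-2}$. By (2.3), (A.10) and flatness, the first term there is at most

$$C\|\zeta r^{2i}L^iv\|+CK^{d/2+1}|\zeta|_*\,\|\pi'z_i-\pi r^{2i}L^iv\|_*\lesssim\omega.$$

Set $a_l=\max_{i\le m+1-l}\|z_i\|_{L^2(B^l)}$. Using (A.10) and (A.11) for the second term of (A.3), we find

$$a_{l+1}\le Cr^{-M}\omega+Cr\,a_l,$$

with $M=M(d)$ independent of $l$. Iteration gives $a_m\le C(r^{-M}\omega+r^ma_0)\lesssim\omega$, so the exponent does not grow with $m$. This controls $z_0$ and $z_1$ on $B(x,2r)$. One more application of (A.11), with a cutoff between $B(x,r)$ and $B(x,2r)$, proves (A.9).

**Step 3: the high modes.** Take a smooth nonnegative partition of unity $\{\chi_p\}$ with $O(r^{-d})$ members. Let $\chi_p$ be supported in $B(x_p,r)$, with derivatives of order $s\le d+2$ bounded by $Cr^{-s}$. For $\lambda_j\le\Lambda+1$, let $v_{jp}\in H_J$ be the approximation to $\phi_j$ at $x_p$ given by Proposition 4.1. Take $v_{0p}=1$. Define

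$$\psi_j=\sum_p\chi_p\,Sv_{jp},\qquad\text{so that }\psi_0=1.$$

By Proposition 4.1, the function $(L+\lambda_j)v_{jp}=(L+\lambda_j)(v_{jp}-\phi_j)$ is flat at $x_p$. So is $v_{jp}-v_{jl}$ whenever the supports of $\chi_p$ and $\chi_l$ meet.

The commutator $[L',\chi_p]u=2A'\nabla\chi_p\cdot\nabla u+(L'\chi_p)u$ is supported in $B(x_p,r)$. By (A1) and (A2), its coefficients are $O(r^{-2})$. Since $\sum_p[L',\chi_p]=0$,

$$(L'+\lambda_j)\psi_j=\sum_p\chi_p(L'+\lambda_j)Sv_{jp}+\sum_{p,l}\chi_l\,[L',\chi_p]\,S(v_{jp}-v_{jl}).$$

Each term is $\lesssim\omega$ in $L^2$, by (A.6) and (A.9), and the number of terms is $\lesssim1$. Hence

$$\|(L'+\lambda_j)\psi_j\|\lesssim\omega. \tag{A.12}$$

Proposition 4.1 also gives $\|\sum_p\chi_pv_{jp}-\phi_j\|\lesssim\omega$. Test (A.7) against $\chi_p\chi_l$, test (A.8) against $\chi_p$, and sum. For all $\lambda_i,\lambda_j\le\Lambda+1$ we obtain

$$|\langle\psi_i,f\psi_j\rangle'-\langle\phi_i,f\phi_j\rangle|+|\langle w'f,\psi_j\rangle'-\langle wf,\phi_j\rangle|\lesssim\omega. \tag{A.13}$$

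**Step 4: no modes are missing.** The two spectra have $O(\Lambda^{d/2})$ points below $\Lambda+2$. Choose $\Lambda_*\in[\Lambda,\Lambda+1]$ at distance at least $c\Lambda^{-d/2}$ from both spectra. Write $H,E$ and $H',E'$ for the spectral spaces and projections at level $\Lambda_*$. Give $H$ and $H'$ the inner products of $L^2(\pi)$ and $L^2(\pi')$.

For $\lambda_j\le\Lambda_*$, (A.12) gives $\|(1-E')\psi_j\|\lesssim\omega$. Define $S_1:H\to H'$ by $S_1\phi_j=E'\psi_j$. Since $\dim H\lesssim1$, (A.13) with $f=1$ gives $\|S_1^*S_1-I\|\lesssim\omega$. Because $m>M$ and $\omega$ is small, $S_1$ is injective. Thus $\dim H\le\dim H'$, and exchanging $\theta$ and $\theta'$ gives equality. Therefore $U=S_1(S_1^*S_1)^{-1/2}$ is unitary from $H$ onto $H'$, and $\|U-S_1\|\lesssim\omega$.

**Step 5: conclusion.** By (A.12), $\|U^*L'U-L\|\lesssim\omega$ on $H$. For small $\omega$ we have $\dim H>k$, so Weyl's inequality gives $\max_{j\le k}|\lambda_j-\lambda_j'|\lesssim\omega$.

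Next,

$$(P_t'-e^{-t\lambda_j})S_1\phi_j=\int_0^te^{-(t-s)\lambda_j}P_s'E'(L'+\lambda_j)\psi_j\,ds.$$

This vanishes for $j=0$. For $j\ge1$ its norm is $\lesssim\omega$ uniformly in $t$, by the spectral gap. Together with (A.13), this shows that each of

$$\sup_{t\ge0}\|U^*P_t'U-P_t\|,\quad\|U^*E'fU-Ef\|,\quad\|U^*E'(w'f)-E(wf)\|,\quad\|U^*1-1\|$$

is $\lesssim\omega$. The first two are operator norms on the complexification of $H$.

In (2.2), replace each $P_s$ by $EP_sE$. Every factor is a contraction, and each replacement costs at most $Ce^{-\tau\Lambda}\le C\omega$. Do the same for $\theta'$, conjugate by $U$, and compare the two products one factor at a time. This bounds the first term of $\ell$ by $C\omega^{1-\varepsilon}$, with $C$ independent of $\mathcal F$.

For the second term of $\ell$, fix $\xi=(\xi_0,\dots,\xi_k)$ and apply the bound just proved to the family $\mathcal F_\xi=\{1,e_{\xi_0},\dots,e_{\xi_k}\}$. Since $\|\nu\|_{\mathcal F_\xi}\le(1+|\xi|)\|\nu\|_*$, we get

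$$|(\mu_{\theta,\mathbf t}-\mu_{\theta',\mathbf t})(e_\xi)|\le C(1+|\xi|)\,\omega^{1-\varepsilon}.$$

This completes the proof. ∎

### A.3. Proof of Theorem 4.2

For measurable $|\varphi|\le1$ and $u>0$,

$$\mathbb P\big(|(\hat\mu_n-\mu_\theta)(\varphi)|>u/\sqrt n\big)\le Ce^{-cu^2}. \tag{A.14}$$

In the batch case this is Hoeffding's inequality.

In the single-trajectory case, the transition density at time $\eta$ is bounded below uniformly over $\Theta$, by the Gaussian bounds for uniformly parabolic equations [3]. Doeblin's argument gives $\|P^jg-\int g\pi\|_\infty\le Ce^{-cj}\|g\|_\infty$. Hence $|\mathbb E\,n\hat\mu_n(\varphi)-n\mu_\theta(\varphi)|\le C$, and the Doob martingale of $n\hat\mu_n(\varphi)$ along the observations has increments bounded by $C$. Azuma's inequality gives (A.14).

Apply (A.14) to $f(x_0)e_\xi$ and $f(x_1)e_\xi$ at level $u(1+|\xi|)$, and sum over $f$ and $\xi$. For $u\ge1$,

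$$\mathbb P\big(\|\hat\mu_n-\mu_\theta\|_{\mathcal F}>u/\sqrt n\big)\le C|\mathcal F|e^{-cu^2}.$$

By (3.1), $\|\mu_{\hat\theta_n}-\mu_\theta\|_{\mathcal F}\le2\|\hat\mu_n-\mu_\theta\|_{\mathcal F}+n^{-1/2}$. Take $u=C_0\sqrt{\log(|\mathcal F|/\alpha)}$ and apply Theorem 4.1 with $2\varepsilon$ in place of $\varepsilon$. ∎

## Appendix B. Proofs in Section 5

We use the method of two fuzzy hypotheses [18, Section 2.7.4]. It suffices to find two priors with the following properties. Their mixtures of data laws are within $1/4+o(1)$ in total variation. With prior probabilities tending to one, their values of $\Gamma$ lie in two sets at distance at least $2ca_n$.

### B.1. Proof of Theorem 5.1(i)

Divide the torus into $N^d$ congruent cubes with centers $x^j$. Let $\varphi\ne0$ be smooth and supported in the unit ball, with vanishing integral and first moments. Compare $\pi=1$ with

$$\pi=1+cN^{-1}\sum_j\epsilon_j\,\varphi(N(x-x^j)),$$

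where the $\epsilon_j$ are independent uniform signs. Condition (A1) holds for small $c$. With an independent copy $\epsilon'$, the chi-square divergence of the mixture satisfies

$$1+\chi^2=\mathbb E\Big(1+c'N^{-d-2}\sum_j\epsilon_j\epsilon_j'\Big)^n\le\exp(Cn^2N^{-d-4}).$$

So the total variation condition holds for $N=\lceil C_1n^{2/(d+4)}\rceil$ with $C_1$ large.

Let $f=\cos x_1$, and let $\nu$ be its spectral measure for $-L$, so that $\Gamma=\int e^{-t\lambda}d\nu$. The mass of $\nu$ is $\int f^2\pi$ and its first moment is $\int|\nabla f|^2\pi$. Both equal $\frac12+O(N^{-3})$, by the vanishing moments of $\varphi$. For $\lambda\ge0$,

$$e^{-t\lambda}\ge e^{-t}\big(1-t(\lambda-1)\big)+c_t\frac{(\lambda-1)^2}{1+\lambda}$$

with $c_t>0$. The function $u=(L+1)f=\nabla\log\pi\cdot\nabla f$ satisfies $c\le\|u\|\le C$ and $\|\nabla u\|\le CN$. By the Cauchy–Schwarz inequality,

$$\int\frac{(\lambda-1)^2}{1+\lambda}\,d\nu=\langle u,(1-L)^{-1}u\rangle\ge\frac{\langle u,u\rangle^2}{\int(u^2+|\nabla u|^2)\pi}\ge cN^{-2}.$$

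Thus $\Gamma\ge\frac12e^{-t}+cN^{-2}$ for all signs and large $N$, whereas $\Gamma=\frac12e^{-t}$ when $\pi=1$. ∎

### B.2. Proof of Theorem 5.1(ii)

We first construct a random field on $\mathbb T^p$. Choose smooth functions $\varphi_j$, supported within distance $C/N$ of the $N^p$ nodes of a regular grid, with $\sum_j\varphi_j^2=1$. We may assume that their derivatives of order $l\le2$ are $O(N^l)$. With independent standard normal variables $\zeta_j$, put

$$G=\sum_j\zeta_j\varphi_j,\qquad\sigma=\frac{c_0}{N^2\sqrt{\log N}},\qquad N=\lceil C_1n^{2/p}\rceil.$$

Each $G(z)$ is standard normal. Values at points pairwise more than $2C/N$ apart are independent; call such points *separated*. On an event of probability $1-o(1)$, the derivatives of $\sigma G$ of order $l\le2$ are at most $Cc_0N^{l-2}$. We condition the priors on this event, which changes the mixtures by $o(1)$.

Take $p=d-1$ and $g=\sigma G$. Let $Z$ be a stationary Brownian motion on $\mathbb T^p$ with generator $\Delta$. Let $B$ be an independent standard scalar Brownian motion, and let $X_1(0)$ be independent of both, with density $1+\frac12\cos x_1$. Define $X=(X_1,Z)$ by

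$$X_1(s)=X_1(0)+\sqrt{2(1-\sigma^2/\eta)}\,B_s+g(Z(s))-g(Z(0)).$$

This is the image of a Brownian motion under the volume-preserving shear $(y,z)\mapsto(y+g(z),z)$. It therefore has the form (2.1) with $\Psi=0$ and

$$A=\begin{pmatrix}1-\sigma^2/\eta+|\nabla g|^2&\nabla g^\top\\ \nabla g&I\end{pmatrix}.$$

Condition (A2) holds for small $c_0$ and large $N$. We compare this prior with $A=I$.

The $2n$ observed values of $Z$ have the same law under both hypotheses. They are separated except with probability $Cn^2N^{-p}$, which is at most $1/4$ for large $C_1$. Given separated values, the $n$ increments of $X_1$ are independent under the unconditioned prior. They are centered normal with variance

$$2(1-\sigma^2/\eta)\eta+2\sigma^2=2\eta,$$

exactly as when $A=I$. This proves the total variation condition.

For fixed $g$,

$$\Gamma=\tfrac14e^{-(1-\sigma^2/\eta)t}\,\mathbb E\cos\big(g(Z(t))-g(Z(0))\big).$$

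The expectation equals $1-\mathcal Q(g)+O(N^{-8})$, where $\mathcal Q(g)=\int g^2-\int g\,e^{t\Delta}g$. Under the unconditioned prior, $\int g^2$ has mean $\sigma^2$ and variance $O(\sigma^4N^{-p})$. The nonnegative term $\int g\,e^{t\Delta}g$ has mean $O(\sigma^2N^{-p})$. Hence

$$\mathcal Q(g)=\sigma^2(1+o_P(1)). \tag{B.1}$$

It follows that $\Gamma=\frac14e^{-t}\{1+\sigma^2(t/\eta-1)+o_P(\sigma^2)\}$, whereas $\Gamma=\frac14e^{-t}$ when $A=I$. Finally, $\sigma^2\asymp n^{-8/(d-1)}/\log n$. ∎

### B.3. Proof of Theorem 5.1(iii)

Take $p=d-2$, and let $G,\tilde G$ be independent copies of the field above. Write $y=(y_1,y_2,z)$. The two priors correspond to the two signs in

$$g+i\tilde g=\sigma\big(G(z)+i\tilde G(z)\big)e^{\pm iNy_2},\qquad F(y)=(y_1+g,\ y_2+\tilde g,\ z).$$

On the conditioning event, $F$ is a diffeomorphism with $DF=I+O(1/N)$ and second derivatives $O(c_0)$. Moreover,

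$$\det DF=1+\partial_2\tilde g=1\pm Ng.$$

Let $X=F(Y)$, where $Y$ has generator $\Delta$ and $X(0)\sim\rho_0$. This process has the form (2.1), with $\pi\circ F=1/\det DF$ and $A\circ F=DF\,DF^\top$. Its parameter belongs to $\Theta$ for small $c_0$ and large $N$.

The density of $Y(0)$ is $\rho_0+O(1/N)$. At a cost of $o(1)$ in total variation, we may therefore let $Y$ start from $\rho_0$, independently of the fields, and then remove the conditioning. The $z$-coordinates of the observations are separated except with probability $Cn^2N^{-p}\le1/4$. Given such a path $Y$, the observations are $Y(i\eta)$ plus independent $N(0,\sigma^2I_2)$ errors in the first two coordinates. By rotation invariance this holds for both signs, which proves the total variation condition.

We now compute $\Gamma$ under the exact initial law. The process $Y^\perp=(Y_2,\dots,Y_d)$ starts from the density $1\pm Ng$, independently of $X_1(0)$. Also

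$$X_1(t)=X_1(0)+\sqrt2B_t+g(Y^\perp(t))-g(Y^\perp(0)).$$

Therefore

$$\Gamma=\tfrac14e^{-t}\,\mathbb E\sin\big(g(Y^\perp(t))-g(Y^\perp(0))\big)=\tfrac14e^{-t}\Big\{\int(1\pm Ng)(e^{t\Delta}g-g)+O(N^{-6})\Big\}.$$

The integral equals $\mp N\mathcal Q(g)$, and the proof of (B.1) applies to this $g$. So $\Gamma=\mp\frac14e^{-t}N\sigma^2(1+o_P(1))$, where $N\sigma^2\asymp n^{-6/(d-2)}/\log n$. ∎

## Appendix C. Proof in Section 6

By Theorem 4.2 with $k=1$, it suffices to bound the discretization error uniformly over parameters with $A=I$. We drop the hats.

Comparing each minimizer with its predecessor gives

$$\sum_jd_W^2(\rho^{(j)},\rho^{(j-1)})\le2\delta\,\mathcal D_{KL}(\rho_0\|\pi)\le2\delta\log b. \tag{C.1}$$

Let $(Y_{j-1},Y_j)$ be an optimal coupling of $\rho^{(j-1)}$ and $\rho^{(j)}$, and let $Y_j-Y_{j-1}$ denote the shortest displacement. Varying $\rho^{(j)}$ along the flow of $\nabla\zeta$, as in [12], gives for smooth $\zeta$

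$$\mathbb E[(Y_j-Y_{j-1})\cdot\nabla\zeta(Y_j)]=\delta\int\rho^{(j)}L\zeta.$$

The potential term can be differentiated because $\Psi$ is Lipschitz and $\rho^{(j)}$ is a density. Taylor's formula then yields

$$\Big|\int\rho^{(j)}(1-\delta L)\zeta-\int\rho^{(j-1)}\zeta\Big|\le C\|\zeta\|_{C^{1,1-\varepsilon}}\;d_W^{\,2-\varepsilon}(\rho^{(j)},\rho^{(j-1)}). \tag{C.2}$$

By mollification, (C.2) extends to $\zeta\in C^{1,1-\varepsilon}$ with $\Delta\zeta\in L^\infty$.

Let $N=\lceil t/\delta\rceil$ and $\zeta_j=(1-\delta L)^{j-N}f$ for $0\le j\le N$. The resolvent is a Markov operator, so $\|\zeta_j\|_\infty+\|L\zeta_j\|_\infty\le C\|f\|_{C^2}$. The $W^{2,p}$ estimates for the Laplacian with bounded drift [8, Chapter 9], with $p$ large, give $\|\zeta_j\|_{C^{1,1-\varepsilon}}\le C\|f\|_{C^2}$.

Use $\zeta=\zeta_{j-1}$ in (C.2) and sum over $j\le N$. The sum telescopes, and Hölder's inequality with (C.1) gives

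$$\Big|\int\rho^{(N)}f-\int\rho_0\zeta_0\Big|\le C\|f\|_{C^2}N^{\varepsilon/2}\delta^{1-\varepsilon/2}\le C\|f\|_{C^2}\,\delta^{1-\varepsilon}.$$

Finally, $|(1+\delta\lambda)^{-N}-e^{-t\lambda}|\le2\delta\lambda$ for $\lambda\ge0$. The spectral theorem gives $\|\zeta_0-P_tf\|\le C\delta\|Lf\|$. Since $\int\rho_0P_tf=\int f\rho(t)$, the theorem follows. ∎
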